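# BI-LIPSCHITZ SUM-AGGREGATION GNNS WITH GLOBAL READOUTS NEED EXACTLY 2n − 1 LAYERS ON DIRECTED GRAPHS WITH REAL EDGE FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the depth at which a message-passing network can preserve distances between graphs. The networks have Lipschitz components of arbitrary width, sum messages over in-neighbors, and may use a global readout in every layer. The inputs are directed graphs on $n\ge2$ nodes, loops allowed, with bounded real node and edge features. Recent generalization bounds for this class rest on the fact that an $L$-layer network is Lipschitz for a pseudo-metric $d_L$ on unrolling trees. We prove that some $L$-layer network also satisfies the reverse inequality if and only if $L\ge 2n-1$. For in-degree at most $\Delta$, where $2\le\Delta\le n$, the threshold is exactly $n+\Delta-1$. The same threshold decides whether a ReLU network can separate all graphs at positive distance, and whether the class contains every $d_L$-Lipschitz function. Below it, for each bound on the Lipschitz constants of the components, an explicit $d_L$-Lipschitz target has a positive approximation error that no width removes. If the edge features come from a finite set, $n$ layers suffice.

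## 1 INTRODUCTION

A common route to generalization bounds for graph neural networks (GNNs) has three steps. One chooses a pseudo-metric on graphs, proves that the networks are Lipschitz for it, and applies the robustness theorem of Xu & Mannor (2012) to a covering of the graph space (Vasileiou et al., 2024). After the second step the architecture plays no further role. The resulting bound is a statement about all Lipschitz functions.

Anonymous (2026) carries out this program for directed graphs with edge features. The networks have messages that depend on both endpoints and on the edge, as well as global readouts in the sense of Barceló et al. (2020). The central estimate is

$$\|f(g)-f(g')\|\le C\,d_L(g,g') \tag{1}$$

for every $L$-layer network $f$, where $d_L$ compares unrolling trees of depth $L$. The strongest qualitative improvement of (1) would be a network that also satisfies the opposite inequality. The class would then coincide with the $d_L$-Lipschitz functions, so that the pseudo-metric describes it completely.

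We show that on graphs with $n\ge2$ nodes and real features, this improvement is possible **exactly when $L\ge2n-1$**. More generally, for in-degree at most $\Delta$ with $2\le\Delta\le n$, it is possible exactly when $L\ge n+\Delta-1$ (Theorem 8). The lower bound holds for all Lipschitz components and all widths. The upper bound uses ReLU components.

The value of the threshold comes from the interaction of three tasks. Each node has to recover the features of its incoming edges, which takes $\Delta$ layers. The recovered values have to become known to all nodes, which takes up to $n$ global readouts. Finally, Weisfeiler–Leman (WL) refinement has to stabilize, which takes up to $n$ rounds. Sorting anew in every WL round would cost on the order of $n\Delta$ layers. We show that one sorting phase is enough, and that the last two tasks fit into a single budget: broadcasting is slow only when there are many distinct values, and then refinement is fast. For the lower bound, we construct graphs on which refinement cannot begin until the first task is over.

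**Related Work** Pseudo-metrics on computation trees go back to Chuang & Jegelka (2022). For normalized aggregation, Rauchwerger et al. (2024) prove a topological converse to the Lipschitz estimate, which quantifies over all networks at once. Morris et al. (2024) name bi-Lipschitz estimates as a goal for the field.

The closest negative results concern a single pooling step. Amir et al. (2023) show that a sum of piecewise linear features is never injective on real multisets, and that a sum of features with a point of differentiability is never bi-Lipschitz. On edgeless graphs this rules out every GNN without intermediate global readouts, including the simplified class of Anonymous (2026). Reshef & Dym (2025) extend the failure of injectivity to Janossy pooling. Davidson & Dym (2025) study Hölder substitutes for the lower Lipschitz bound, and Syed et al. (2026) bound the dimension needed for pooling from below. These results do not cover networks that feed pooled information back to the nodes. Our lower bound starts from the perturbation argument of Amir et al. (2023).

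The closest positive result is due to Sverdlov et al. (2024). They obtain a bi-Lipschitz GNN with $n$ layers by replacing sums with an aggregation based on sorting. We keep the sums and determine the exact depth. We use their observation that separation implies a lower Lipschitz bound for piecewise linear maps, and the sorted projections of Balan et al. (2022). Slow WL refinement on unweighted graphs is studied by Kiefer & McKay (2020). Our examples must combine slow refinement with a delayed start.

## 2 PRELIMINARIES

**Notation** We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The norm $\|\cdot\|$ is Euclidean, and $|I|$ is the length of an interval $I$. A map is *piecewise linear* (PL) if it is continuous and affine on each of finitely many polyhedra covering its domain. PL maps between Euclidean spaces are Lipschitz and closed under composition, sums and minima. They are exactly the maps computed by feedforward ReLU networks (Arora et al., 2018).

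**Domain of graphs** Fix $n\ge2$, dimensions $d,d'\ge1$ and $M>0$. A graph $g$ consists of node features $h_k\in[-M,M]^d$ and edge features $e_{i,k}\in[-M,M]^{d'}$ for $i,k\in[n]$. The edge from $i$ to $k$ is absent when $e_{i,k}=\mathbf 0$. The set $\mathcal G_n$ of graphs is thus the cube $[-M,M]^p$, with $p=nd+n^2d'$. Let $\mathcal G_{n,\Delta}$ consist of the graphs in which every node has at most $\Delta$ incoming edges. It is a finite union of boxes, and $\mathcal G_{n,n}=\mathcal G_n$. Throughout, $2\le\Delta\le n$.

**Graph neural networks** Starting from the node features, a layer replaces the current states $h_k$ by

$$\rho\Big(h_k,\ \sum_{i\in[n]}\phi(h_k,e_{i,k},h_i),\ \sum_{j\in[n]}\alpha\Big(h_j,\sum_{i\in[n]}\psi(h_j,e_{i,j},h_i)\Big)\Big), \tag{2}$$

where $\phi(\cdot,\mathbf0,\cdot)=\psi(\cdot,\mathbf0,\cdot)=\mathbf0$. Each layer has its own four maps. After $L\ge1$ layers the output is $\tau(\frac1n\sum_kh_k)$.

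For $K\ge1$, let $\mathcal H_{L,K}$ be the class of such networks whose components are all $K$-Lipschitz. Hidden and output dimensions are arbitrary. Put $\mathcal H_L=\bigcup_K\mathcal H_{L,K}$. Adding an identity layer shows that $\mathcal H_{L,K}\subseteq\mathcal H_{L+1,K}$. A network is PL if all its components are.

**The pseudo-metrics** The unrolling tree of depth $L$ has $n$ roots on level $0$, one copy of each node. Every tree node on a level below $L$ has $n$ children, again one copy of each node. The root that copies $k$ has label $h_k$. A copy of $i$ whose parent copies $k$ has label $(h_k,e_{i,k},h_i)$.

A *matching* of two such trees is a bijection that preserves roots and the parent relation. Its cost is the sum of the distances between matched labels, and $d_L(g,g')$ is the least cost. Restricting a matching gives $d_T\le d_L$ for $T\le L$.

We use two facts from Anonymous (2026, Propositions 8 and 9). Inequality (1) holds on $\mathcal H_{L,K}$ with $C$ depending only on $K,L,n$. Moreover, $d_L$ is at most a constant, depending only on $L,n$, times the Euclidean distance on the cube.

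**Supervised learning** Labels lie in $[0,1]$ and the loss is $\min(|x-y|,1)$. The expected and empirical losses are $\ell_{\exp}$ and $\ell_{\rm emp}$. Theorem 16 of Anonymous (2026) implies that $|\ell_{\exp}-\ell_{\rm emp}|\to0$ in probability as the sample size grows, for any algorithm with scalar-valued hypotheses in a fixed class $\mathcal H_{L,K}$.

## 3 THE DEPTH THRESHOLD FOR PERMUTATION-INVARIANT GNNS

We first describe what one node can learn about its incoming edges. We then state the lower bound and the construction, and combine them. Proofs are in Appendix B.

### 3.1 Pooling Schemes

Edges in (2) have no states. A node can examine them only through repeated sums, which we model as follows.

**Definition 1.** A *pooling scheme* with $r$ rounds on $x\in\mathbb R^N$ consists of a fixed vector $U_0$ and maps $\Phi_l,P_l$ between Euclidean spaces. It computes

$$U_l(x)=P_l\Big(U_{l-1}(x),\ \sum_{i=1}^N\Phi_l(U_{l-1}(x),x_i)\Big),\qquad l\in[r].$$

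It has *constant* $\Lambda\ge1$ if all these maps are $\Lambda$-Lipschitz.

With fewer rounds than numbers, some perturbation is almost invisible. Its size can be bounded from below independently of the dimensions. Let $v_1=(1)$, and $v_N=(1,-1,0,\dots,0)\in\mathbb R^N$ for $N\ge2$.

**Lemma 2.** *For $N\ge1$, $\Lambda\ge1$ and $\eta>0$ there is $\gamma=\gamma(N,\Lambda,\eta)>0$ with the following property. For every scheme on $\mathbb R^N$ with $N-1$ rounds and constant $\Lambda$, and every nondegenerate compact interval $I$, there are $\delta\in[\gamma|I|,|I|]$ and $x,x'\in I^N$ such that*

$$x'=x+\delta v_N,\qquad x_i-x_{i+1}\ge2\delta\quad(i<N),\qquad\|U_{N-1}(x)-U_{N-1}(x')\|\le\eta\delta.$$

For the construction we use a continuous version of quicksort with the mean as pivot (Motzkin, 1983). Let $x_{(1)}\ge\dots\ge x_{(N)}$ be the sorted entries of $x$. Put $S_r=\sum_{i\le r}x_{(i)}$ and $H(t)=\sum_i(x_i-t)_+$. For $0<r<N$ we have the standard inequality (Ogryczak & Tamir, 2003)

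$$S_r\le rt+H(t),\qquad\text{with equality if }x_{(r+1)}\le t\le x_{(r)}. \tag{3}$$

**Definition 3.** The *sorting scheme* maintains numbers $s_0,\dots,s_N$. Round 1 sets $s_0=0$, $s_N=\sum_ix_i$, and $s_r=H(0)$ for $0<r<N$. The *pivots* of a state are

$$t_{a,b}=\frac{s_b-s_a}{b-a},\qquad0\le a<b\le N.$$

Each later round pools $H(t_{a,b})$ for all current pivots and updates

$$s_r\leftarrow\min\Big\{s_r,\ \min_{a<b}\big(rt_{a,b}+H(t_{a,b})\big)\Big\},\qquad0<r<N.$$

We write $\Pi_j$ for the list of pivots of the states after rounds $1,\dots,j$. The list $\Pi_0$ is empty.

All maps in this scheme are PL. We need its running time in terms of the number of distinct entries.

**Lemma 4.** *(a) After round $N$, we have $s_r=S_r$ for every $r$.*

*(b) Suppose $x$ has at most $m\le N$ distinct entries. Then $\Pi_{m-1}$ meets $[v,v^+)$ for all consecutive distinct entries $v<v^+$, and $\Pi_m$ contains every entry.*

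Thus the entries are separated by known thresholds one round before they are known themselves. This one round is what makes our two bounds meet.

### 3.2 The Lower Bound

Let $M_0=\min(M,1)$ and $I=[M_0/2,M_0]$. In this subsection all node features are zero. A number $t$, called a *weight*, stands for the edge feature $(t,0,\dots,0)$.

**Definition 5.** For $x\in I^\Delta$ and $s\in[n]$, let $x^{[s]}\in\mathbb R^n$ be obtained from

$$(x_1,\dots,x_{\Delta-1},0,\dots,0,x_\Delta)$$

by exchanging the entries in positions $s$ and $n$. For strictly decreasing $x,x'\in I^\Delta$, define $G_s(x,x')\in\mathcal G_{n,\Delta}$ by

$$(e_{i,1})_{i\in[n]}=(x')^{[s]},\qquad(e_{i,k})_{i\in[n]}=x^{[k-1]}\quad(k\ge2).$$

Let $\mathcal B_1$ be the set of all graphs $G_n(x,x)$. For $2\le T\le n$, let $\mathcal B_T$ be the set of all $G_{T-1}(x,x')$ with $x_1'\ge x_1$. For $T\in[n]$, put

$$F_T(g)=\min\Big\{1,\ \inf_{b\in\mathcal B_T}d_T(g,b)\Big\}.$$

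The function $F_T$ is 1-Lipschitz for $d_T$. In $G_s(x,x')$, repeatedly following the lightest incoming edge from node 1 traces the cycle $1,s,s-1,\dots,1$. To measure its length, a network must first notice that node 1 differs from the others. Lemma 2 hides this difference for $\Delta-1$ layers. Afterwards the remaining edges give no shortcut, and refinement separates at most one more node per layer.

**Theorem 6.** *Let $T\in[n]$, $K\ge1$ and $\eta>0$. There is $\gamma_0>0$, depending only on $n,\Delta,M,K,\eta$, with the following property. For every $f\in\mathcal H_{L,K}$ with $L\le\Delta+T-2$, there are $g,g'\in\mathcal G_{n,\Delta}$ and $\delta\ge\gamma_0$ such that*

$$d_T(g,g')\ge F_T(g)-F_T(g')\ge\delta/2\qquad\text{and}\qquad\|f(g)-f(g')\|\le\eta\delta.$$

### 3.3 The Construction

For $T=n$, one more layer is enough, and it is enough for all tree depths at once.

**Theorem 7.** *There is a PL network $f$ with $n+\Delta-1$ layers such that, for all $g,g'\in\mathcal G_{n,\Delta}$,*

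$$f(g)=f(g')\quad\Longrightarrow\quad d_T(g,g')=0\ \text{ for every }T.$$

Each node first sorts its incoming edge features and obtains a descriptor. The global readouts then sort the descriptors, coordinate by coordinate. Let $m$ be the largest number of distinct values in any coordinate. Separating thresholds are known after $m-1$ readouts. Since the nodes already form at least $m$ classes, only $n-m+1$ refinement steps remain, and $m$ cancels from the total.

No further sorting is needed during refinement. Every state of a PL network equals one of finitely many affine functions of the input features. Once those features are known globally, so is a finite list containing every possible state value.

### 3.4 The Exact Threshold

**Theorem 8.** *Let $2\le\Delta\le n$ and $L\ge1$. On $\mathcal G_{n,\Delta}$ the following are equivalent.*

1. *$L\ge n+\Delta-1$.*
2. *Some PL network in $\mathcal H_L$ separates all pairs with $d_L(g,g')>0$.*
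3. *There are $f\in\mathcal H_L$ and $c,C>0$ with $c\,d_L(g,g')\le\|f(g)-f(g')\|\le C\,d_L(g,g')$ for all $g,g'$.*
4. *For some $K$, every real function that is 1-Lipschitz for $d_L$ is computed by a network in $\mathcal H_{L,K}$.*
5. *Every real function that is Lipschitz for $d_L$ is computed by a network in $\mathcal H_L$.*

*In particular, the threshold on $\mathcal G_n$ is $2n-1$.*

The layers beyond the first $n$ are needed because the edge features are continuous. With a finite edge alphabet, $n$ layers suffice at every in-degree, even for real node features (Appendix C).

### 3.5 Consequences for Learning

A small generalization gap yields a small expected loss only if the class can fit the target. The threshold decides whether it can do so for all targets that are Lipschitz for $d_L$.

**Corollary 9.** *Let $G$ be a random graph in $\mathcal G_{n,\Delta}$ with label $F(G)$, where $F$ takes values in $[0,1]$ and is 1-Lipschitz for $d_L$.*

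*(a) If $L\ge n+\Delta-1$, there are $K$ and an algorithm with values in $\mathcal H_{L,K}$ whose expected loss tends to zero in probability, for every such $F$ and every distribution of $G$.*

*(b) If $L\le n+\Delta-2$, let $F=F_{\min(L,n)}$ and let the distribution of $G$ have full support in $\mathcal G_{n,\Delta}$. Then for every $K$, the infimum of $\ell_{\exp}(f)$ over scalar-valued $f\in\mathcal H_{L,K}$ is positive.*

## 4 CONCLUSION

For sum aggregation over in-neighbors with global readouts, the estimate (1) characterizes the network class on $\mathcal G_{n,\Delta}$ exactly from depth $n+\Delta-1$ onward. At smaller depths the $d_L$-Lipschitz functions form a strictly larger class, whatever the width.

The result is sharp in depth only. We do not estimate the distortion $C/c$, and the PL components may have very many pieces. The error bound that our proof gives in Corollary 9(b) is extremely small, since each step of the induction in Lemma 2 costs an exponential.

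Two questions remain open. For $T<n$, we know only that the least depth of a network with a lower Lipschitz bound for $d_T$ lies between $\Delta+T-1$ and $\Delta+n-1$. Also, our hard graphs exploit that nodes do not see their outgoing edges. The threshold may therefore be different for undirected graphs, or for messages sent in both directions.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been checked with a proof assistant.

## REPRODUCIBILITY STATEMENT

There are no experiments. Appendix A contains the auxiliary lemmas, Appendix B proves the results of Section 3, and Appendix C treats two variants.

## A AUXILIARY LEMMAS

Call a coloring $c$ of the disjoint union of the node sets of $g$ and $g'$ *stable* if:

- each color occurs equally often in the two graphs, and
- nodes $k$ of the same color have the same feature $h_k$ and the same multiset $\{\!\{(e_{i,k},c(i)):e_{i,k}\ne\mathbf0\}\!\}$.

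**Lemma 10.** *If a stable coloring exists, then $d_T(g,g')=0$ for every $T$.*

*Proof.* By the first condition, the multisets in the second remain equal when absent edges are included. Match the roots by color. Whenever two tree nodes of the same color are matched, their children can be matched so as to preserve colors and edge features. Continuing level by level gives a matching of cost zero. □

**Lemma 11** (Sverdlov et al., 2024)**.** *Let $A,B\ge0$ be PL functions on a finite union of compact polytopes. If $B$ vanishes wherever $A$ does, then $B\le CA$ for some $C$.*

*Proof.* Cover the domain by finitely many simplices on which both functions are affine. Some $C$ works at all the finitely many vertices, and the inequality extends to convex combinations. □

The next lemma is a special case of the affine approximation results of Bates et al. (1999).

**Lemma 12.** *Let $\Phi$ be a $\Lambda$-Lipschitz map from a nondegenerate compact interval $I$ to a Euclidean space, and let $q\ge2$ be an integer. There are an interval $J\subseteq I$ with $|J|\ge q^{-q^2}|I|$ and an affine map $A$ such that $\|\Phi-A\|\le2\Lambda|J|/q$ on $J$.*

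*Proof.* Divide $I$ into $q^j$ equal intervals. Let $\lambda_j$ be the largest norm of a chord slope of $\Phi$ over one of them. Since $0\le\lambda_j\le\Lambda$, some $0\le j<q^2$ satisfies $\lambda_{j+1}^2-\lambda_j^2\le\Lambda^2/q^2$.

Let $J$ attain $\lambda_j$, and let $A$ be the chord over $J$. Its slope $\bar z$ is the mean of the slopes $z_1,\dots,z_q$ over the $q$ equal parts of $J$. Hence

$$\frac1q\sum_i\|z_i-\bar z\|^2=\frac1q\sum_i\|z_i\|^2-\|\bar z\|^2\le\frac{\Lambda^2}{q^2}.$$

By Cauchy–Schwarz, $\|\Phi-A\|\le\Lambda|J|/q$ at the endpoints of the parts. Every point of $J$ is within $|J|/(2q)$ of such an endpoint, and $\Phi-A$ is $2\Lambda$-Lipschitz. □

A list $\Theta$ of reals *resolves* a finite set $Y\subset\mathbb R$ if, for each $v\in Y$, it contains some $t<v$ with $(t,v)\cap Y=\emptyset$. It then resolves every subset of $Y$. Any finite list containing $Y$ and a number below $\min Y$ resolves $Y$. For $\xi,t\in\mathbb R^D$, put

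$$R_t(\xi)=\min_{j\in[D]}(\xi_j-t_j)_+.$$

**Lemma 13.** *Let $X\subset\mathbb R^D$ be finite, let $\Theta_j$ resolve the set of $j$-th coordinates of $X$, and let $\omega:X\to(0,\infty]$. A finite multiset $Z$ supported in $X$ is determined by the sums*

$$\sum_{\xi\in Z}\min\{\omega(\xi),R_t(\xi)\},\qquad t\in\Theta_1\times\dots\times\Theta_D.$$

*Proof.* Given two different multisets, choose $\xi^*$ maximal in the coordinatewise order among the points where their multiplicities differ. Choose each $t_j$ for the value $\xi_j^*$ as in the definition above. On $X$, the summand is then positive exactly at the points $\xi\ge\xi^*$. Among these, the multiplicities differ only at $\xi^*$. So the two sums differ. □

## B PROOFS

**Proof of Lemma 2.** We use induction on $N$. For $N=1$ the scheme is constant. Take the endpoints of $I$ and $\gamma=1$.

Let $N\ge2$. Set

$$\gamma'=\gamma(N-1,2\Lambda^2,\eta/2),\qquad\Gamma=N\Lambda(\Lambda+N\Lambda^2)^{N-2},$$

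and fix an integer $q\ge\max\{2,\,32N\Lambda\Gamma/(\eta\gamma')\}$. Lemma 12 gives $J=[a-w,a+w]\subseteq I$ with $2w\ge q^{-q^2}|I|$, and an affine map $A$ with

$$\|\Phi_1(U_0,\cdot)-A\|\le4\Lambda w/q\quad\text{on }J.$$

Put $I'=[a+\frac w{2N},a+\frac wN]$. For $y\in(I')^{N-1}$, define

$$\iota(y)=\Big(y_1,\dots,y_{N-1},\ Na-\sum_iy_i\Big).$$

The last entry lies in $J$ and is smaller than every other entry by at least $w/2$. The entries sum to $Na$. Therefore $U_1(\iota(y))$ is within $4N\Lambda^2w/q$ of the constant vector $V_0=P_1(U_0,NA(a))$.

Let $V_l(y)$ be the result of running rounds $2,\dots,l+1$ on $\iota(y)$, starting from $V_0$. This is a scheme on $y$ with $N-2$ rounds and constant $2\Lambda^2$, whose maps are

$$\Phi_l'(u,t)=(\Phi_{l+1}(u,t),t),\qquad P_l'(u,(z,\sigma))=P_{l+1}\big(u,\ z+\Phi_{l+1}(u,Na-\sigma)\big).$$

Each round of the original scheme multiplies an error in the state by at most $\Lambda+N\Lambda^2$. Consequently,

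$$\|U_{N-1}(\iota(y))-V_{N-2}(y)\|\le\frac{4\Lambda\Gamma w}q\le\frac\eta4\gamma'|I'|. \tag{4}$$

Apply the induction hypothesis to $V$ on $I'$ with accuracy $\eta/2$. It gives $y,y'$ and $\delta\in[\gamma'|I'|,|I'|]$. Put $x=\iota(y)$ and $x'=\iota(y')$. Then $x'=x+\delta v_N$, and the new last gap is at least $w/2\ge2|I'|\ge2\delta$. Using (4) twice,

$$\|U_{N-1}(x)-U_{N-1}(x')\|\le\eta\delta/2+2\cdot\eta\delta/4=\eta\delta.$$

The claim follows with $\gamma=\gamma'q^{-q^2}/(4N)$. □

**Proof of Lemma 4.** By (3), $s_r\ge S_r$ at all times. Call $r$ *exact* when equality holds. An exact index stays exact. If $a<b$ are both exact, then $t_{a,b}$ is the mean of $x_{(a+1)},\dots,x_{(b)}$.

(a) After round 1, the indices $0$ and $N$ are exact. If some index is not exact, choose consecutive exact indices $a,b$ with $b\ge a+2$. Their pivot lies in $[x_{(b)},x_{(a+1)}]$, hence in $[x_{(r+1)},x_{(r)}]$ for some $a<r<b$. By (3), the next round makes $r$ exact. So $N-1$ further rounds suffice.

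(b) Since the lists $\Pi_j$ grow with $j$, we may assume there are exactly $m$ distinct entries. Call $r$ a *jump* if $x_{(r)}>x_{(r+1)}$. There are $m-1$ jumps. For $j\in[m]$ we construct a set $B_j$, consisting of $0$, $N$ and $j-1$ jumps, such that:

- all indices in $B_j$ are exact after round $j$, and
- $\Pi_{j-1}$ meets $[x_{(r+1)},x_{(r)})$ for each jump $r\in B_j$.

Start with $B_1=\{0,N\}$. If $j<m$, some jump lies strictly between consecutive elements $a<b$ of $B_j$. After round $j$, the pivot $t=t_{a,b}$ therefore satisfies $x_{(b)}<t<x_{(a+1)}$. Let $r$ be the number of entries greater than $t$. Then $a<r<b$ and $x_{(r+1)}\le t<x_{(r)}$. So $r$ is a new jump, and it is exact after round $j+1$. Set $B_{j+1}=B_j\cup\{r\}$.

The set $B_m$ contains every jump, which proves the claim about $\Pi_{m-1}$. The entries between consecutive elements of $B_m$ are all equal, so each entry is a pivot after round $m$. □

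**Proof of Theorem 6.** By adding identity layers, we may assume $L=(\Delta-1)+(T-1)$. Put $\kappa=6n^2K^3$. If two assignments of states on one graph differ by at most $\varepsilon$ at every node, then after a layer they differ by at most

$$K\big(1+2nK+nK(1+2nK)\big)\varepsilon\le\kappa\varepsilon. \tag{5}$$

*Step 1: choice of the graphs.* Suppose every node has incoming weights $x\in I^\Delta$, in any arrangement. Then all nodes have a common state $u_l(x)$ after layer $l$. With $u_0=\mathbf0$ and the maps of layer $l$, it is given by

$$\sigma_l^\phi=\sum_{i=1}^\Delta\phi(u_{l-1},x_i,u_{l-1}),\qquad\sigma_l^\psi=\sum_{i=1}^\Delta\psi(u_{l-1},x_i,u_{l-1}),$$

$$u_l=\rho\big(u_{l-1},\ \sigma_l^\phi,\ n\alpha(u_{l-1},\sigma_l^\psi)\big).$$

Storing all these vectors for $l\le\Delta-1$ defines a pooling scheme with constant $3nK^2$. Apply Lemma 2 with $N=\Delta$ and accuracy $\eta'=\eta/(2Kn\kappa^{2n})$. We obtain $x,x'$ and $\delta$ with

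$$\gamma_0:=\gamma(\Delta,3nK^2,\eta')M_0/2\le\delta\le M_0/2.$$

Each of $u_l,\sigma_l^\phi,\sigma_l^\psi$ differs between $x$ and $x'$ by at most $\beta=\eta'\delta$. Both $x$ and $x'$ are decreasing with gaps at least $\delta$, and $x_1'=x_1+\delta$. Set

$$g=G_n(x,x'),\qquad g'=\begin{cases}G_n(x,x),&T=1,\\G_{T-1}(x,x'),&T\ge2.\end{cases}$$

*Step 2: the first $\Delta-1$ layers.* In either graph, let $\varepsilon_l$ be the largest distance from a node state to $u_l(x)$ after layer $l$.

Suppose first that all states entering layer $l$ were exactly $u_{l-1}(x)$. A node with weights $x$ would obtain the sums $\sigma_l^\phi(x)$ and $\sigma_l^\psi(x)$. For a node with weights $x'$, each sum would be within $2nK\beta$ of its value in the scheme at $x'$, hence within $3nK\beta$ of its value at $x$. Every new state would thus be within $K(1+nK)\,3nK\beta\le\kappa\beta$ of $u_l(x)$.

Together with (5), this gives $\varepsilon_l\le\kappa(\varepsilon_{l-1}+\beta)$. As $\varepsilon_0=0$, we get $\varepsilon_{\Delta-1}\le n\kappa^n\beta$.

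Now replace every state after layer $\Delta-1$ by $u_{\Delta-1}(x)$. By (5), this changes the output on each graph by at most $Kn\kappa^{2n}\beta=\eta\delta/2$. To prove $\|f(g)-f(g')\|\le\eta\delta$, it suffices to show that the modified outputs coincide.

*Step 3: the last $T-1$ layers.* We claim that after $t\le T-1$ further layers of the modified computation:

- each node has the same state in $g$ as in $g'$, and
- the nodes $t+1,\dots,n$ share one state.

This holds for $t=0$. Assume it for some $t\le T-2$. The two graphs differ only by exchanging the weights from the sources $T-1$ and $n$ into node 1. These sources share a state. Thus every local sum, and hence the global sum, is the same in both graphs. This gives the first assertion for $t+1$.

For $k\ge t+2$, the list $x^{[k-1]}$ differs from $x^{[n]}$ by exchanging the sources $k-1$ and $n$, which also share a state. So all these nodes $k$ have equal states and equal local sums, and they receive the same global sum. This gives the second assertion. At $t=T-1$, the modified outputs coincide.

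*Step 4: the target separates the graphs.* Since $g'\in\mathcal B_T$, we have $F_T(g')=0$. It remains to show that $d_T(g,b)\ge\delta/2$ for all $b\in\mathcal B_T$.

Suppose a matching between the trees of $g$ and $b$ has smaller cost. Then matched weights differ by less than $\delta/2$. Let $\xi,\xi'$ be the parameters of $b$. Call a tree node *marked* if it copies node 1.

At a non-leaf node in the tree of $g$, the heaviest incoming weight is $x_1+\delta$ if the node is marked, and $x_1$ otherwise. The heaviest weight at its image is accordingly above or below $x_1+\delta/2$. Both cases occur among the roots. This is impossible for $T=1$, because all nodes of $b$ then have the same weights. For $T\ge2$, it forces $\xi_1'>x_1+\delta/2>\xi_1$. Hence a non-leaf node is marked if and only if its image is.

Nonzero weights are at least $M_0/2\ge\delta$, so the matching preserves which edges are present. At each node of $g$, the lightest present edge is lighter than the others by at least $\delta$. The matching therefore sends it to the lightest present edge at the image.

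Start at the marked roots and follow lightest edges $T-1$ times. In $g$ we reach a copy of $n-T+2\ge2$. In $b$ we reach a copy of 1. These two tree nodes are matched and lie on level $T-1$, so they are not leaves. Only one of them is marked, a contradiction. □

**Proof of Theorem 7.** We describe several computations that run in parallel, in separate coordinates of the states and messages. Every node keeps all its earlier results.

*Step 1: local sorting, layers $1,\dots,\Delta$.* Let $\mathcal D\subset\mathbb R^{d'}$ consist of the coordinate vectors and the vectors $(1,j,\dots,j^{d'-1})$ for $j\in[2n^2d']$. A nonzero vector is orthogonal to the latter for at most $d'-1$ values of $j$. So on any set of at most $2n$ points, $\langle a,\cdot\rangle$ is injective for some $a\in\mathcal D$. It follows that a multiset of $\Delta$ vectors is determined by its sorted projections along $\mathcal D$.

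Regard the incoming edge features of node $k$ as padded with zeros to a list of length $\Delta$. For each $a\in\mathcal D$, node $k$ runs the sorting scheme on the projections of this list, one round per layer. Their sum is obtained from the message $\langle a,e\rangle$. For a pivot $t$ stored at $k$, the message

$$(\langle a,e\rangle-t)_+-(-t)_+$$

vanishes at $e=\mathbf0$. Summing it and adding $\Delta(-t)_+$ gives $H(t)$.

By Lemma 4(a), after layer $\Delta$ node $k$ holds a *descriptor* $y_k$, consisting of $h_k$ and all the sorted lists.

*Step 2: global sorting, layers $\Delta,\dots,\Delta+n-1$.* For each coordinate of the descriptors, run the sorting scheme on its $n$ values. Round $j$ uses the global readout of layer $\Delta+j-1$. Every node stores the state of the scheme, so $\alpha$ can read the pivots from its first argument. Round 1 fits into layer $\Delta$: take $\psi=\phi$ there, so that $\alpha$ can compute each descriptor from the node's old state and its local sum.

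For $m\in[n]$, let $V_m$ be the list consisting of $0$ and the lists $\Pi_m$ for all coordinates. It is available to the update map of layer $\Delta+m-1$.

Let $m(g)$ be the largest number of distinct values taken by any one coordinate of the descriptors of $g$. Every nonzero entry of $g\in\mathbb R^p$ occurs in some descriptor. By Lemma 4(b), $V_{m(g)}$ therefore contains every entry of $g$.

*Step 3: refinement.* For each $m\in\{2,\dots,n\}$ the network runs a separate track. The track starts from $u_k^0=y_k$. For $s=0,\dots,n-m$, layer $\Delta+m-1+s$ computes

$$u_k^{s+1}=\Big(u_k^s,\ \Big(\sum_{i\in[n]}\min\big\{\|e_{i,k}\|_1,\ R_t(e_{i,k},u_i^s)\big\}\Big)_t\Big). \tag{6}$$

Here $t$ ranges over a product of threshold lists of fixed lengths, one list for each coordinate of $(e_{i,k},u_i^s)$. Each list contains a constant smaller than all values of that coordinate on the compact cube. Its other entries are as follows.

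- For an edge coordinate, use the sorted values of that coordinate stored in $y_k$.
- For a coordinate of $u^0$, use its list $\Pi_{m-1}$. This is known after layer $\Delta+m-2$.
- For a coordinate of $u^s$ with $s\ge1$, note that its value at each node is a PL function of $g\in\mathbb R^p$, fixed by the construction so far. It always equals one of finitely many affine functions of $g$. Substitute entries of $V_m$ for the $p$ arguments of these affine functions in all possible ways, and use the results.

All thresholds can be computed from the destination's state before the layer that uses them. The messages in (6) are PL and vanish on absent edges.

The track ends in layer $\Delta+n-1$ with $u_k^*=u_k^{n-m+1}$. The last update map forms threshold lists for $u^*$ by the third rule, and appends $R_t(u_k^*)$ for all $t$ in their product. We let $\tau$ be the identity. This completes the definition of the PL network $f$. Its output includes the states of the global schemes and, for every track, the averages $\frac1n\sum_kR_t(u_k^*)$.

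*Step 4: correctness.* Suppose $f(g)=f(g')$. Then all global states agree. By Lemma 4(a), each descriptor coordinate has the same multiset of values in both graphs. In particular $m(g)=m(g')=:m$.

If $m=1$, all $2n$ nodes have the same descriptor. They then have the same feature and the same multiset of incoming edge features. The constant coloring is stable, and Lemma 10 applies.

Let $m\ge2$ and consider track $m$. The threshold lists for the coordinates of $u^s$ are the same in both graphs, and they resolve the values occurring in the two graphs together. For $s=0$ this is Lemma 4(b). For $s\ge1$ it holds because $V_m$ contains every entry of $g$ and of $g'$. Also, nodes with equal descriptors use equal edge thresholds, and these resolve their incoming edge features. Lemma 13, with $\omega=\|e\|_1$ and with $\omega=\infty$ respectively, now gives:

1. Nodes of either graph with equal $u^{s+1}$ have equal $u^s$ and equal multisets $\{\!\{(e_{i,k},u_i^s):e_{i,k}\ne\mathbf0\}\!\}$.
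2. The multiset of the vectors $u_k^*$ is the same in both graphs. Since $u^*$ contains $u^s$, the same holds for every $u^s$.

On $g$, the coloring $u^0$ has at least $m$ classes, and each $u^{s+1}$ refines $u^s$. There are $n-m+1$ steps and at most $n$ classes. Hence for some $s\le n-m$, the colorings $u^s$ and $u^{s+1}$ partition the nodes of $g$ in the same way.

Take two nodes, from either graph, with equal $u^s$. By statement 2, each has a counterpart in $g$ with the same $u^*$. The counterparts have equal $u^s$, hence equal $u^{s+1}$. So the two original nodes also have equal $u^{s+1}$. By statements 1 and 2, the coloring $u^s$ is stable, and Lemma 10 finishes the proof. □

**Proof of Theorem 8.** *(1 ⇒ 2)* Add identity layers to the network of Theorem 7.

*(2 ⇒ 3)* Let $d_L^{(1)}$ be defined like $d_L$, with the $\ell_1$ norm on labels. It is a minimum of finitely many PL functions of $(g,g')$. It dominates $d_L$ and has the same zeros. Apply Lemma 11 on $\mathcal G_{n,\Delta}^2$ to $A=\|f(g)-f(g')\|_1$ and $B=d_L^{(1)}$. By equivalence of norms, this gives the lower bound. The upper bound is (1).

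*(3 ⇒ 4)* Let $F$ be 1-Lipschitz. The rule $\tilde F(f(g))=F(g)$ defines a $c^{-1}$-Lipschitz function on the image of $f$. McShane's formula

$$\tilde F(z)=\inf_g\big(F(g)+c^{-1}\|z-f(g)\|\big)$$

extends it to the whole space with the same constant. Replace $\tau$ by $\tilde F\circ\tau$. The resulting bound $K$ does not depend on $F$.

*(4 ⇒ 5)* Rescale the readout.

*(5 ⇒ 1)* Suppose $L\le n+\Delta-2$ and let $T=\min(L,n)$. Since $\Delta\ge2$, we have $L\le\Delta+T-2$. The function $F_T$ is Lipschitz for $d_L$ because $d_T\le d_L$. Theorem 6 with $\eta=1/4$ shows that no class $\mathcal H_{L,K}$ contains it. □

**Proof of Corollary 9.** (a) Take $K$ from Theorem 8(4). Given a sample $(g_j,y_j)$, return a network that computes $g\mapsto\min_j(y_j+d_L(g,g_j))$ on $\mathcal G_{n,\Delta}$. This function is 1-Lipschitz. It fits the sample because $F$ is 1-Lipschitz. Hence $\ell_{\rm emp}=0$, and the generalization bound quoted in Section 2 gives the claim.

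(b) Apply Theorem 6 with $T=\min(L,n)$ and $\eta=1/4$. Every $f\in\mathcal H_{L,K}$ satisfies $|f-F|\ge\gamma_0/8$ at one of the two graphs. By the facts quoted in Section 2, $f-F$ is Lipschitz on the cube, with a constant independent of $f$. So $|f-F|\ge\gamma_0/16$ on a ball centered in $\mathcal G_{n,\Delta}$, of a radius independent of $f$. By compactness and full support, the probabilities of all such balls have a positive lower bound. □

## C FINITE EDGE ALPHABETS AND BOUNDED HIDDEN DIMENSION

**Proposition 14.** *Restrict the edge features to a finite set $\Sigma\subset[-M,M]^{d'}$, with no further restriction on node features or in-degrees. On this domain, statements 2–5 of Theorem 8 hold for every $L\ge n$.*

*Proof.* In the proof of Theorem 7, omit Step 1 and put $y_k=h_k$. Global round $j$ takes place in layer $j$. Use the coordinates of the elements of $\Sigma$ as edge thresholds, and add them to every list $V_m$. Run a track for each $m\in[n]$, including $m=1$, with step $s$ in layer $m+s$.

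All thresholds are available in time, and every track ends in layer $n$. The argument for track $m$ in Step 4 now applies to all $m\ge1$ and gives statement 2. The domain is a finite union of boxes, so statements 3–5 follow as before. □

**Remark 15.** All state, message and output dimensions in Theorem 7 can be reduced to $2p+1$ by generic linear projection, as in Dym & Gortler (2022).

The values of any one state or aggregated vector, over all nodes and graphs, form a finite union $Z$ of polytopes of dimension at most $p$. Thus $Z-Z$ lies in finitely many linear subspaces of dimension at most $2p+1$, and a generic linear map $A$ into $\mathbb R^{2p+1}$ is injective on $Z$. Its inverse on $A(Z)$ is PL, and extends by triangulation to a PL map $E$ on the whole space.

Compose the map that produces the state or the summands with $A$, and insert $E$ wherever the state or the sum is read. For the last layer, take $Z$ to be the set of averaged states and output the projected average. Since $A$ commutes with sums and preserves zero messages, the new network has the same depth and separates the same graphs.
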